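\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,algpseudocode}
\usepackage[numbers]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\D}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\clip}{clip}

\title{Calibrated Gradient Perturbation: \\ Private Nonconvex Learning at the Empirical Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

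\begin{abstract}
\noindent
Given $n$ samples, an $(\eps,\delta)$-differentially private method can bring the gradient of a smooth, Lipschitz, nonconvex \emph{empirical} risk on $\R^d$ down to $\tO(\xi^{2/3})$, where $\xi=\sqrt d/(n\eps)$. For the \emph{population} risk, the known guarantees either deteriorate to $n^{-1/3}+\xi^{1/2}$ or pay an additional $\sqrt{d/n}$. We close this gap. Our method, Calibrated Gradient Perturbation (CGP), runs in polynomial time and reaches a population gradient norm of $\tO(n^{-1/2}+\xi^{2/3})$. It does not need bounded gradients. Privacy holds for arbitrary losses, and we obtain a rate under a moment bound of any order $p\ge2$. For $p=2$ the rate is $\tO(\xi^{1/2})$, and we show that this is optimal in $n$, $d$ and $\eps$. The method allows its gradient queries to overfit the sample, and removes the resulting bias by reweighting the data against a chain of holdout sets. The same device gives the optimal private rate for convex population risks whose individual losses need not be convex.

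\vspace{1em}\noindent\textbf{Keywords.} Differential Privacy, Nonconvex Optimization, Population Risk, Unbounded Gradients, Adaptive Data Analysis.
\end{abstract}

\section{Introduction}

A model is trained on a sample, but it is judged on the population from which that sample was drawn. Let $P$ be an unknown distribution on a dataspace $\X$, and let $\D=(z_1,\dots,z_n)\sim P^n$. We study
\begin{equation}\label{eq:p}\tag{P}
    \min_{\theta\in\R^d}\Big\{F(\theta)=\E_{z\sim P}\,\ell(\theta;z)\Big\},
\end{equation}
where the loss $\ell(\cdot;z)$ is smooth but may be nonconvex. Global minimization is then intractable, and the usual goal is an \emph{$\alpha$-stationary point}, meaning a point with $\|\nabla F(\theta)\|\le\alpha$.

We require the output to satisfy \emph{Differential Privacy} (DP) \citep{DMNS06}, and ask how small $\alpha$ can be. The cost of privacy is measured by
\[
    \xi=\frac{\sqrt d}{n\eps},
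\]
which is, up to a logarithm, the error that privacy adds to a single average of unit vectors. Our starting point is the work of Cortild and Cartis \citep{CC26}. They removed the bounded gradient assumption from objective perturbation for convex empirical risks, and named population guarantees as the first open direction. We pursue that goal with a different mechanism, and for nonconvex losses, where a gap remained even for bounded gradients.

\paragraph{Gradient Perturbation.} The closest prior work is that of Arora et al.~\citep{ABGGMU23}. For smooth losses with bounded gradients, they add Gaussian noise to variance-reduced gradient estimates and prove the rates
\[
    \tO\big(\xi^{2/3}\big)\quad\text{for the empirical risk},\qquad \tO\big(n^{-1/3}+\xi^{1/2}\big)\quad\text{for the population risk}.
\]
The first was also obtained in \citep{TC22}. The two rates come from opposite uses of the data. The empirical method reuses the whole sample, which keeps the noise small. Its iterates then depend on the sample, and without convexity the empirical gradients at those iterates can be far from the true ones. The population method spends a fresh batch on every estimate. This removes the bias, but small batches have larger sampling error and need more noise.

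Privacy itself limits overfitting \citep{DFHPRR15,BNSSSU16}, but only to a bias of order $\eps$. For constant $\eps$, this bound does not decrease with $n$.

\paragraph{Calibrated Gradient Perturbation.} We reuse the sample and correct its bias. Each gradient estimate is built from noisy \emph{weighted} averages
\[
    \frac1{|B_0|}\sum_{i\in B_0}w(z_i)\,q(z_i)+\text{Gaussian noise},
\]
where $B_0$ contains at least half of the data and the weight function $w$ is learned during the run.

The reason this works is the following. After an $(\eps,\delta)$-DP interaction, there is a single vector of weights in $[e^{-\eps},e^{\eps}]$ under which the sample answers all the queries of that interaction with error $\tO(n^{-1/2})$. We cannot compute these weights, but we can move towards them whenever a holdout set disagrees with us. Few corrections are needed, so the holdout set is exposed at most half as much as $B_0$. It is in turn corrected by a second holdout set, and so on. After $\log_2n$ steps no bias is left.

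\paragraph{Related Works.} Objective perturbation is studied in \citep{CMS11,KST12,CC26,WA26}. For convex individual losses, optimal population rates are known with bounded gradients \citep{BFTT19} and under moment bounds \citep{ALT24,Low26}. For nonconvex losses, \citep{ZCHWB20} derives population bounds from the generalization properties of DP, and \citep{LUW24} improves the rates in low dimension through a warm start that takes exponential time.

Our construction draws on several known ideas. Checking a training set against a holdout through noisy comparisons is the reusable holdout of \citep{DFHPRR15}, and bounding the number of corrections by a potential follows \citep{HR10}. Our weights come from the posterior distribution of the data, which was used to study generalization in \citep{RRST16,JLNRSS20}. Learning them is close in spirit to the dense model arguments of \citep{MPRV09}. We charge each individual only for the alarms that involve them, as in \citep{KMS21,FZ21,CL23}. The reduction from vector queries to scalar ones is from \citep{FGV17}, and the outer optimization loop is a tree-based form \citep{AFKT21,ABGGMU23} of SPIDER \citep{FLLZ18}. What we add is the chain of holdout sets that reweight one another.

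\paragraph{Contributions.} In the following list, problem constants and logarithms are omitted.
\begin{enumerate}
    \item For bounded gradients, we improve the private population rate from $n^{-1/3}+\xi^{1/2}$ to $n^{-1/2}+\xi^{2/3}$, in polynomial time. This is the best known efficient rate for the empirical risk, plus the sampling error of one mean.
    \item For unbounded gradients with a bounded $p$-th moment, we obtain $n^{-1/2}+\xi^{(2p-2)/(3p-2)}$. At $p=2$ this equals $\xi^{1/2}$, and we give a matching lower bound.
    \item We show that adaptively chosen Gaussian queries of bounded second moment can be answered on the \emph{population} with the noise level of the full sample and an additional error of $n^{-1/2}$. This statement does not depend on the optimization method.
    \item For a convex population risk with arbitrary individual losses, we deduce the excess risk $n^{-1/2}+\xi^{1-1/p}$.
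\end{enumerate}

\paragraph{Structure.} Section~\ref{sec:prelims} sets out the assumptions and tools. Section~\ref{sec:results} presents the mechanism and its guarantees, with proof ideas. Section~\ref{sec:algorithm} treats the computational cost, and Section~\ref{sec:comparison} compares our rates with earlier ones and with a lower bound. The appendix contains the full proofs.

\section{Assumptions and Preliminaries}\label{sec:prelims}

Section~\ref{ssec:problem} describes the problem class, Section~\ref{ssec:dp} the privacy model, and Section~\ref{ssec:kashin} the representation that turns a gradient into bounded scalar queries.

\subsection{Problem Assumptions}\label{ssec:problem}

\begin{assumption}[Problem Assumptions]\label{ass:problem}
There are known constants $L,G,\Delta>0$ and $p\in[2,\infty]$, and a public point $\theta_c\in\R^d$, such that
\begin{itemize}
    \item for every $z\in\X$, the gradient $\nabla\ell(\cdot;z)$ is $L$-Lipschitz;
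    \item for every $\theta\in\R^d$, we have $\big(\E_{z\sim P}\|\nabla\ell(\theta;z)\|^p\big)^{1/p}\le G$; and
    \item the risk $F(\theta_c)$ is finite and $F(\theta_c)-\inf F\le\Delta$.
\end{itemize}
\end{assumption}

The case $p=\infty$ is the usual bounded gradient assumption. For finite $p$, individual gradients may be arbitrarily large. We assume neither convexity nor a bound on the rank of the Hessians. The assumption implies that $F$ is $L$-smooth, that $\nabla F=\E\nabla\ell(\cdot;z)$, and that $\|\nabla F(\theta_c)\|\le\min\{G,\sqrt{2L\Delta}\}$. It is used for utility only.

\paragraph{Notation.} We write $Pf=\int f\,dP$, and $\clip_H$ for the Euclidean projection onto the ball of radius $H$ around the origin. Throughout, $\eps\in(0,1]$ and $\delta,\beta\in(0,1/2]$. The symbol $\tO$ hides powers of the logarithms of $n$, $d$, $1/\delta$, $1/\beta$ and the ratios of problem constants. All functions are jointly measurable in their arguments.

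\subsection{Differential Privacy}\label{ssec:dp}

Different parts of the dataset will be protected to different degrees, so we use the following form of the standard definition.

\begin{definition}[Differential Privacy on a Block]
Let $B\subset\{1,\dots,n\}$. A mechanism $\mathcal M$ is \emph{$(\eps,\delta)$-DP on $B$} if
\[
    \P(\mathcal M(\D)\in S)\le e^\eps\,\P(\mathcal M(\D')\in S)+\delta
\]
for every event $S$ and all $\D,\D'\in\X^n$ that differ at a single index belonging to $B$. It is \emph{$(\eps,\delta)$-DP} if this holds with $B=\{1,\dots,n\}$.
\end{definition}

Our basic mechanism is interactive. An optimizer submits \emph{queries} $q_t\colon\X\to\R$, each chosen as a function of its own random seed and the earlier answers. The \emph{transcript} consists of that seed, the answers, and the outcomes of all tests performed by the mechanism. Our privacy statements concern the entire transcript.

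\subsection{Kashin Representations}\label{ssec:kashin}

\begin{lemma}[Kashin Representation \citep{Kas77,LV10}]\label{lem:kashin}
There is a universal constant $\kappa\ge1$ with the following property. For every $d$, there is a matrix $K\in\R^{d\times2d}$ with $KK^T=I$ such that each $x\in\R^d$ can be written as
\[
    x=Ka(x),\qquad \|a(x)\|_\infty\le\kappa\|x\|/\sqrt d.
\]
\end{lemma}

Taking the admissible vector of least Euclidean norm makes $x\mapsto a(x)$ measurable. This map is nonlinear, which is harmless, since only the reconstruction map $K$ has to commute with expectations.

\section{Calibrated Gradient Perturbation: Privacy and Utility Guarantees}\label{sec:results}

The method has two layers. The inner layer, Mechanism~\ref{alg:CAL}, answers scalar queries and is the only part that reads the data. The outer layer, Mechanism~\ref{alg:CGP}, is a descent method.

The inner layer answers $k$ queries with $|q_t|\le R_t$, where the numbers $R_t>0$ are fixed in advance. Its parameters are
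\begin{equation}\label{eq:params}
    \Lambda=10\ln\frac{nk}{\delta\beta},\qquad
    \gamma=\frac{4\Lambda^2}{\sqrt n},\qquad
    J=\lceil\log_2n\rceil,\qquad
    \eta_j=2^{-j}\eps,\qquad
    \sigma=\frac{46}{n\eps}\Big(\Lambda\sum_{t=1}^kR_t^2\Big)^{1/2}.
\end{equation}
We call them \emph{admissible} if $\gamma\le1$ and $R_t\le1/\gamma$ for all $t$.

The indices are split into blocks $B_1,\dots,B_J$ of size $m=\lfloor n/(2J)\rfloor$ and a block $B_0$ holding the rest, so that $|B_0|\ge n/2$. Block $j$ carries a weight function $w_j\colon\X\to I_j=[1-\eta_j,1+\eta_j]$, and $\Pi_j$ denotes pointwise projection onto $I_j$. For the current weights and a query $q$, we write
\[
    A_j(q)=\frac1{|B_j|}\sum_{i\in B_j}w_j(z_i)\,q(z_i),\qquad q^{[j]}=q\cdot\one\{|q|\le\eta_j/\gamma\}.
\]
Finally, a \emph{usage} function $u\colon\X\to[0,\infty)$ records how much each point has been involved in corrections. The \emph{stage} of $z$ is $\operatorname{st}(z)=\lfloor u(z)/(50J)\rfloor$.

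\begin{algorithm}[H]
\floatname{algorithm}{Mechanism}
\renewcommand{\thealgorithm}{CAL}
\caption{(Calibrated Gaussian Mechanism)}\label{alg:CAL}
\begin{algorithmic}
\Require admissible parameters as in Equation~\eqref{eq:params}.
\State Set $w_0,\dots,w_J\equiv1$ and $u\equiv0$.
\For{each query $q=q_t$}
    \While{fewer than $n$ alarms have occurred in total}
        \For{$j,s\in\{0,\dots,J-1\}$ and each sign $\pm$} \Comment{one sweep of tests}
            \State Set $f=\pm\, q^{[j]}\,\one\{\operatorname{st}=s\}$ and $D=A_j(f)-A_{j+1}(f)$.
            \State Raise an alarm with probability $e^x/(1+e^x)$, where $x=\Lambda(D/\gamma-5)$.
            \If{an alarm is raised}
                \State $w_j\gets\Pi_j(w_j-\gamma f)$, \quad $w_{j+1}\gets\Pi_{j+1}(w_{j+1}+\gamma f/4)$, \quad $u\gets u+\gamma^2f^2/\eta_j^2$.
                \State End the sweep.
            \EndIf
        \EndFor
        \State Leave the while loop if the sweep raised no alarm.
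    \EndWhile
    \State \textbf{Release} $a_t=A_0(q)+b_t$, with a fresh $b_t\sim\mathcal N(0,\sigma^2)$.
\EndFor
\end{algorithmic}
\end{algorithm}

We call $j$ the \emph{level} of a test and $s$ its \emph{stage}. The components play the following roles.
\begin{itemize}
    \item The noise $b_t$ protects the answers. It has the same order as in the ordinary Gaussian mechanism on all $n$ points.
    \item The tests keep neighboring blocks in agreement. An alarm moves \emph{both} blocks, so that one potential decreases and the errors of the levels only add up.
    \item The truncations and stages deal with unbounded gradients. They prevent a rare point with large values from being exposed too much.
\end{itemize}

\paragraph{Vector Queries.} To estimate the mean of $g\colon\X\to\R^d$ with $\|g\|\le H$, we submit the $2d$ coordinates of $z\mapsto\frac{\sqrt d}{2\kappa G}\,a(g(z))$ to Mechanism~\ref{alg:CAL}, each with the bound $H/(2G)$. If $y\in\R^{2d}$ is the vector of answers, we set $\operatorname{CAL}(g)=\frac{2\kappa G}{\sqrt d}Ky$.

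For a target accuracy $\alpha$, let $\nu(t)$ be the exponent of $2$ in $t$, with $\nu(0)=\infty$, and set
\begin{equation}\label{eq:outer}
    T=\Big\lceil\frac{11L\Delta}{\alpha^2}\Big\rceil,\qquad H=G\Big(\frac{16G}{\alpha}\Big)^{1/(p-1)},\qquad H_t=\min\Big\{H,\frac{2^{\nu(t)}\alpha}4\Big\}.
\end{equation}

\begin{algorithm}[H]
\floatname{algorithm}{Mechanism}
\renewcommand{\thealgorithm}{CGP}
\caption{(Calibrated Gradient Perturbation)}\label{alg:CGP}
\begin{algorithmic}
\Require one instance of Mechanism~\ref{alg:CAL} with $k=2dT$, for vector queries bounded by $H_0,\dots,H_{T-1}$.
\State Set $\theta_0=\theta_c$.
\For{$t=0,\dots,T-1$}
    \If{$H_t=H$}
        \State $v_t=\operatorname{CAL}\big(\clip_H\nabla\ell(\theta_t;\cdot)\big)$.
    \Else
        \State $v_t=v_{t'}+\operatorname{CAL}\big(\clip_{H_t}(\nabla\ell(\theta_t;\cdot)-\nabla\ell(\theta_{t'};\cdot))\big)$, where $t'=t-2^{\nu(t)}$.
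    \EndIf
    \State If $\|v_t\|\le3\alpha/4$, \textbf{release} $\theta_t$ and stop.
    \State Set $\theta_{t+1}=\theta_t-\frac{\alpha}{4L}\,v_t/\|v_t\|$.
\EndFor
\State \textbf{Release} $\theta_T$.
\end{algorithmic}
\end{algorithm}

We denote the released point by $\theta_{\mathrm{priv}}$. If the method stops early, the unused queries are taken to be zero.

\subsection{Privacy Analysis}\label{ssec:privacy}

The privacy parameter halves from each block to the next. The guarantee for $B_0$ already determines the overall privacy. The stronger guarantees for the other blocks are what the utility analysis needs.

\begin{theorem}[Differential Privacy]\label{thm:privacy}
Let the parameters be admissible. For every optimizer and every $j\in\{0,\dots,J\}$, the transcript of Mechanism~\ref{alg:CAL} is $(\eta_j/2,e^{-\Lambda})$-DP on $B_j$. In particular, Mechanisms~\ref{alg:CAL} and~\ref{alg:CGP} are $(\eps,\delta)$-DP, whether or not Assumption~\ref{ass:problem} holds.
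\end{theorem}

\begin{proof}[Proof Idea]
A test that is unlikely to raise an alarm reveals almost nothing. Lemma~\ref{lem:alarm} makes this precise by charging the privacy loss only to the tests that do raise one. The charge to a point $z$ is proportional to $f(z)^2$, which is what its usage records. A point drops out of all tests on reaching stage $J$, so its usage is bounded on every transcript. Appendix~\ref{sec:proof_privacy} gives the details.
\end{proof}

\subsection{Utility Analysis}\label{ssec:utility}

We first show that, apart from the Gaussian noise, adaptively chosen queries are answered almost as accurately as queries fixed in advance.

\begin{theorem}[Population Accuracy of Mechanism~\ref{alg:CAL}]\label{thm:accuracy}
Let the parameters be admissible and let $\D\sim P^n$. Suppose that the queries of the optimizer always satisfy $Pq_t^2\le1$. Then, with probability at least $1-\beta$,
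\[
    \max_{1\le t\le k}\big|a_t-b_t-Pq_t\big|\le\frac{4\Lambda^4}{\sqrt n}.
\]
\end{theorem}

\begin{proof}[Proof Idea]
The proof, given in Appendix~\ref{sec:proof_accuracy}, has three main steps.
\begin{enumerate}
    \item By Theorem~\ref{thm:privacy} and Lemma~\ref{lem:reweight}, each block has \emph{ideal} weights in $I_j$ under which it answers accurately every query that occurs in the transcript. These weights are defined after the run, and appear only in the analysis.
    \item The ideal weights of neighboring blocks agree on every test. An alarm therefore moves the current weights closer to the ideal ones. This bounds the number of alarms and shows that no datapoint reaches stage $J$.
    \item After a sweep with no alarm, neighboring blocks agree on the truncated queries. The parts removed by truncation are too small on average for the weights to matter. Summing along the chain gives the result. \qedhere
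\end{enumerate}
\end{proof}

Our main result follows. It is proved in Appendix~\ref{sec:proof_opt}, as are the remaining statements of this section.

\begin{theorem}[Stationary Points of the Population Risk]\label{thm:main}
There is a universal constant $c$ for which the following holds. Suppose that Assumption~\ref{ass:problem} holds and let $0<\alpha\le\min\{G,\sqrt{2L\Delta}\}$. If
\begin{equation}\label{eq:samples}
    n\ge c\left[\Lambda^{10}\,\frac{G^2}{\alpha^2}+\Lambda^2\,\frac{\sqrt d}{\eps}\left(\frac H\alpha+\sqrt{\frac{L\Delta H}{\alpha^3}}\right)\right],
\end{equation}
then Mechanism~\ref{alg:CGP} is $(\eps,\delta)$-DP, and $\|\nabla F(\theta_{\mathrm{priv}})\|\le\alpha$ with probability at least $1-2\beta$.
\end{theorem}

\begin{corollary}[Rates]\label{cor:rates}
Under Assumption~\ref{ass:problem}, there is an $(\eps,\delta)$-DP mechanism such that, with probability at least $1-2\beta$,
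\[
    \|\nabla F(\theta_{\mathrm{priv}})\|=\tO\left(\frac G{\sqrt n}+G\,\xi^{1-\frac1p}+(L\Delta)^{\frac{p-1}{3p-2}}\,G^{\frac p{3p-2}}\,\xi^{\frac{2p-2}{3p-2}}\right).
\]
For fixed $L$, $G$ and $\Delta$, this gives
\[
    \tO\bigg(\frac1{\sqrt n}+\Big(\frac{\sqrt d}{n\eps}\Big)^{2/3}\bigg)\quad\text{if }p=\infty,\qquad\text{and}\qquad \tO\bigg(\Big(\frac{\sqrt d}{n\eps}\Big)^{1/2}\bigg)\quad\text{if }p=2.
\]
\end{corollary}

\begin{remark}[Gradients Controlled at One Point]
The moment bound is only used at the iterates, which lie within distance $13\Delta/(4\alpha)$ of $\theta_c$. Suppose we replace it by the condition of \citep{CC26} that the gradients at $\theta_c$ form a set of diameter at most $\Delta_c$. By smoothness, Theorem~\ref{thm:main} then applies with $p=\infty$ and $G=\Delta_c+6L\Delta/\alpha$. The resulting rate is $\tO(\Delta_c\omega+\sqrt{L\Delta\omega})$, where $\omega=n^{-1/2}+\xi$.
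\end{remark}

Theorem~\ref{thm:accuracy} can be combined with other outer methods. With projected gradient descent, it extends the optimal convex rates of \citep{BFTT19,ALT24}, up to logarithms, to problems in which only the population risk is convex. No smoothness is needed here.

\begin{theorem}[Convex Population Risk]\label{thm:convex}
Let $F$ be convex on a compact convex set $C\subset\R^d$ of diameter $R$. Suppose that, for every $\theta\in C$, the vector $\E\nabla\ell(\theta;z)$ is a subgradient of $F$ at $\theta$ and $(\E\|\nabla\ell(\theta;z)\|^p)^{1/p}\le G$, where $p\in[2,\infty]$. Then there is an $(\eps,\delta)$-DP mechanism such that, with probability at least $1-3\beta$,
\[
    F(\theta_{\mathrm{priv}})-\min_CF=\tO\Big(GR\big(n^{-1/2}+\xi^{1-1/p}\big)\Big).
\]
\end{theorem}

\section{Algorithmic Considerations}\label{sec:algorithm}

The weights and the usage are defined on all of $\X$, because the privacy proof evaluates them at points outside the dataset. An implementation needs them only at the datapoints, so it stores two numbers per sample. One test takes $O(n)$ operations. Every sweep either raises an alarm or completes a query, so there are at most $n+k$ sweeps. Mechanism~\ref{alg:CAL} therefore takes $O(n(n+k)\log^2n)$ operations, in addition to evaluating the queries.

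Mechanism~\ref{alg:CGP} evaluates $O(nT)$ gradients and computes as many Kashin representations. A random matrix with orthonormal rows satisfies Lemma~\ref{lem:kashin} with high probability, and the representations can be computed in polynomial time \citep{LV10}. Clipping each coordinate query to its declared bound keeps the privacy guarantee valid for any choice of $K$.

\section{Comparison to Existing Rates}\label{sec:comparison}

\subsection{Upper Bounds}

Table~\ref{tab:rates} lists the polynomial-time guarantees for bounded gradients. The second row is the empirical method combined with uniform convergence of the gradients. Our bound is at least as good as both earlier population bounds, and improves both exponents of the single-pass one.

\begin{table}[H]
\centering
\caption{Gradient norms for $p=\infty$ and $\xi\le1$, without constants and logarithms.}\label{tab:rates}
\begin{tabular}{|l|c|c|}\hline
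\textbf{Method} & \textbf{Risk} & \textbf{Rate}\\\hline
Reused sample \citep{ABGGMU23,TC22} & Empirical & $\xi^{2/3}$\\
Reused sample and uniform convergence & Population & $\sqrt{d/n}+\xi^{2/3}$\\
Single pass \citep{ABGGMU23} & Population & $n^{-1/3}+\xi^{1/2}$\\
Mechanism~\ref{alg:CGP} & Population & $n^{-1/2}+\xi^{2/3}$\\\hline
Lower bound & Population & $n^{-1/2}+\xi$\\\hline
\end{tabular}
\end{table}

When $d$ is much smaller than $n\eps^2$, our rate is below $n^{-1/3}$. This is consistent with the oracle lower bound of \citep{ACDFSW23}, which counts stochastic gradient evaluations in high dimension. We count samples, and evaluate each one many times.

For $\eps=1$ and queries bounded by one, Theorem~\ref{thm:accuracy} answers $k$ adaptive statistical queries with total error $\tO(n^{-1/2}+\sqrt k/n)$. The transfer theorem of \citep{BNSSSU16} gives $\tO(k^{1/4}/\sqrt n)$. The lower bounds of \citep{NSSSU18} and \citep{LT25} do not apply to Mechanism~\ref{alg:CAL}. They concern, respectively, mechanisms whose output cannot be used to overfit the sample, and mechanisms that are also accurate for the unweighted sample. We require neither property.

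\subsection{Lower Bound}

The next statement follows from the standard fingerprinting argument \citep{BSU17}. We include a proof in Appendix~\ref{sec:proof_lower}, so that the comparison is made under exactly our assumptions.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $p\in[2,\infty]$, $G^2\le8L\Delta$ and $\delta\le1/(24n)$. There is a loss $\ell$ such that, for every $(\eps,\delta)$-DP mechanism, some distribution $P$ satisfies Assumption~\ref{ass:problem} and
\[
    \E\|\nabla F(\theta_{\mathrm{priv}})\|\ge\max\left\{\frac G{16\sqrt n},\ \frac G{12}\min\Big\{1,\frac\xi8\Big\}^{1-1/p}\right\}.
\]
\end{theorem}

Since $\|\nabla F\|\le G$, Corollary~\ref{cor:rates} also holds in expectation, by taking $\beta=1/n$. For fixed $L$, $G$ and $\Delta$ as in Theorem~\ref{thm:lower}, the minimax rate is thus determined up to logarithms in two cases. For $p=2$ it is $\min\{1,\xi^{1/2}\}$, for all $n$, $d$ and $\eps$. For $p=\infty$ it is $n^{-1/2}$ whenever $d\le\eps^2\sqrt n$.

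\section{Conclusion}

We have shown that a private gradient method can reuse its sample and still optimize the population risk, at an additional error of $\tO(n^{-1/2})$. For smooth nonconvex losses, this removes the gap between the known polynomial-time rates for the empirical and population problems. It also determines the minimax rate when the gradients have only a bounded second moment.

\textbf{Future Work.} We do not prove that the exponent $2/3$ is optimal for bounded gradients. This is now the same exponent as in the empirical problem, where the question is also open. Our constants and powers of $\Lambda$ are large, so the present parameters are of theoretical interest only. It would also be useful to reduce the number of gradient evaluations, and to extend the calibration to Hessians in order to reach second-order stationary points.

\begin{thebibliography}{99}\small
\bibitem{ACDFSW23} Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming}, 2023.
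\bibitem{ABGGMU23} R. Arora, R. Bassily, T. Gonz\'alez, C. Guzm\'an, M. Menart and E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. \emph{ICML}, 2023.
\bibitem{AFKT21} H. Asi, V. Feldman, T. Koren and K. Talwar. Private stochastic convex optimization: optimal rates in $\ell_1$ geometry. \emph{ICML}, 2021.
\bibitem{ALT24} H. Asi, D. Liu and K. Tian. Private stochastic convex optimization with heavy tails: near-optimality from simple reductions. \emph{NeurIPS}, 2024.
\bibitem{BFTT19} R. Bassily, V. Feldman, K. Talwar and A. Thakurta. Private stochastic convex optimization with optimal rates. \emph{NeurIPS}, 2019.
\bibitem{BNSSSU16} R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer and J. Ullman. Algorithmic stability for adaptive data analysis. \emph{STOC}, 2016.
\bibitem{BSU17} M. Bun, T. Steinke and J. Ullman. Make up your mind: the price of online queries in differential privacy. \emph{SODA}, 2017.
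\bibitem{CMS11} K. Chaudhuri, C. Monteleoni and A. Sarwate. Differentially private empirical risk minimization. \emph{JMLR}, 2011.
\bibitem{CL23} E. Cohen and X. Lyu. The target-charging technique for privacy analysis across interactive computations. \emph{NeurIPS}, 2023.
\bibitem{CC26} D. Cortild and C. Cartis. Quadratic objective perturbation: curvature-based differential privacy. arXiv:2605.05905, 2026.
\bibitem{DFHPRR15} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Generalization in adaptive data analysis and holdout reuse. \emph{NeurIPS}, 2015.
\bibitem{DMNS06} C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.
\bibitem{FLLZ18} C. Fang, C. J. Li, Z. Lin and T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. \emph{NeurIPS}, 2018.
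\bibitem{FGV17} V. Feldman, C. Guzm\'an and S. Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. \emph{SODA}, 2017.
\bibitem{FZ21} V. Feldman and T. Zrnic. Individual privacy accounting via a R\'enyi filter. \emph{NeurIPS}, 2021.
\bibitem{Fre75} D. Freedman. On tail probabilities for martingales. \emph{Annals of Probability}, 1975.
\bibitem{HR10} M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. \emph{FOCS}, 2010.
\bibitem{JLNRSS20} C. Jung, K. Ligett, S. Neel, A. Roth, S. Sharifi-Malvajerdi and M. Shenfeld. A new analysis of differential privacy's generalization guarantees. \emph{ITCS}, 2020.
\bibitem{KMS21} H. Kaplan, Y. Mansour and U. Stemmer. The sparse vector technique, revisited. \emph{COLT}, 2021.
\bibitem{Kas77} B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, 1977.
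\bibitem{KST12} D. Kifer, A. Smith and A. Thakurta. Private convex empirical risk minimization and high-dimensional regression. \emph{COLT}, 2012.
\bibitem{Low26} A. Lowy. Optimal rates for pure $\eps$-differentially private stochastic convex optimization with heavy tails. arXiv:2604.06492, 2026.
\bibitem{LUW24} A. Lowy, J. Ullman and S. Wright. How to make the gradients small privately: improved rates for differentially private non-convex optimization. \emph{ICML}, 2024.
\bibitem{LT25} X. Lyu and K. Talwar. Fingerprinting codes meet geometry: improved lower bounds for private query release and adaptive data analysis. \emph{STOC}, 2025.
\bibitem{LV10} Y. Lyubarskii and R. Vershynin. Uncertainty principles and vector quantization. \emph{IEEE Transactions on Information Theory}, 2010.
\bibitem{MPRV09} I. Mironov, O. Pandey, O. Reingold and S. Vadhan. Computational differential privacy. \emph{CRYPTO}, 2009.
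\bibitem{NSSSU18} K. Nissim, A. Smith, T. Steinke, U. Stemmer and J. Ullman. The limits of post-selection generalization. \emph{NeurIPS}, 2018.
\bibitem{RRST16} R. Rogers, A. Roth, A. Smith and O. Thakkar. Max-information, differential privacy, and post-selection hypothesis testing. \emph{FOCS}, 2016.
\bibitem{TC22} H. Tran and A. Cutkosky. Momentum aggregation for private non-convex ERM. \emph{NeurIPS}, 2022.
\bibitem{WA26} A. Watkins and R. Arora. Differential privacy of gradient descent on perturbed objectives. arXiv:2610.02716, 2026.
\bibitem{ZCHWB20} Y. Zhou, X. Chen, M. Hong, Z. S. Wu and A. Banerjee. Private stochastic non-convex optimization: adaptive algorithms and tighter generalization bounds. arXiv:2006.13501, 2020.
\end{thebibliography}

\newpage
\appendix

\section{Summary of Parameters and Notation}\label{sec:notation}

\begin{table}[H]
\centering
\caption{Averages over the block $B_j$ used in the proofs.}
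\begin{tabular}{|c|l|}\hline
\textbf{Symbol} & \textbf{Description}\\\hline
$\hat P_jf$ & unweighted average of $f(z_i)$\\
$A_j(f)$ & average of $w_j(z_i)f(z_i)$, with the current weights\\
$A_j^*(f)$ & average of $w_i^*f(z_i)$, with the ideal weights\\\hline
\end{tabular}
\end{table}

Admissible parameters satisfy
\begin{equation}\label{eq:facts}
    n\ge16\Lambda^4,\qquad\Lambda\ge100,\qquad J\le\Lambda/5,\qquad \gamma^2m\ge20\Lambda^3.
\end{equation}
The first inequality restates $\gamma\le1$. Since $\Lambda\ge10\ln(4n)\ge13$, it gives $n\ge4\cdot10^5$, and hence the second. Next, $J\le1.5\ln n+1\le2\ln(4n)\le\Lambda/5$. Finally, $m\ge n/(4J)\ge5n/(4\Lambda)$, which gives the fourth. In particular, $J^2\le n$ and $J+1<n$. Every block has at least $m$ elements, and all weights lie in $[0,2]$.

\section{Auxiliary Results}\label{sec:aux}

We use the following form of Freedman's inequality.

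\begin{lemma}[Freedman \citep{Fre75}]\label{lem:freedman}
Let $(X_i)$ be a finite martingale difference sequence with $|X_i|\le M$, and let $V$ be the sum of its conditional variances. For all $W,\Lambda>0$,
\[
    \P\Big(\Big|\sum_iX_i\Big|>\sqrt{2W\Lambda}+\tfrac23M\Lambda\ \text{ and }\ V\le W\Big)\le2e^{-\Lambda}.
\]
\end{lemma}

\begin{lemma}[Ideal Weights]\label{lem:reweight}
Let $\D\sim P^n$, and let $\tau$ be the output of a mechanism that is $(\eps_0,\delta_0)$-DP on a block $B$ of size $N$, where $\eps_0\le1/2$. There are random weights $w_i^*\in[e^{-\eps_0},e^{\eps_0}]$, $i\in B$, with the following property. Let $\Lambda\ge1$, and let $f=f_\tau\colon\X\to[-R,R]$ be any function determined by $\tau$ that always satisfies $Pf^2\le1$. Then, with probability at least $1-2e^{-\Lambda}-4N\delta_0$,
\[
    \Big|\frac1N\sum_{i\in B}w_i^*f(z_i)-Pf\Big|\le2\sqrt{\frac\Lambda N}+\frac{6R\Lambda}N.
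\]
The weights do not depend on the rule $\tau\mapsto f_\tau$.
\end{lemma}

\begin{proof}
Relabel the indices so that $B=\{1,\dots,N\}$, and put $Y_i=(\tau,z_1,\dots,z_{i-1})$.

\textbf{Part 1. Construction of the Weights.} Let $Q$ be the law of $(Y_i,z_i)$, and let $Q'$ be the product of its marginals. If $\tau$ is computed after replacing $z_i$ by an independent copy, then $(Y_i,z_i)$ has law $Q'$. Conditioning on the data and the copy, privacy gives
\[
    Q(S)\le e^{\eps_0}Q'(S)+\delta_0\qquad\text{and}\qquad Q'(S)\le e^{\eps_0}Q(S)+\delta_0
\]
for every event $S$. Let $\phi$ and $\phi'$ be the densities of $Q$ and $Q'$ with respect to $Q+Q'$. Let $w$ be the projection of $\phi'/\phi$ onto $[e^{-\eps_0},e^{\eps_0}]$, with $w=1$ where $\phi=0$, and set $w_i^*=w(Y_i,z_i)$. Then
\[
    |w\phi-\phi'|=(\phi'-e^{\eps_0}\phi)_++e^{-\eps_0}(\phi-e^{\eps_0}\phi')_+,
\]
and each term on the right has integral at most $\delta_0$.

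For a function $g=g_\tau$ bounded by $M$, define $\rho_i(g)=\E[w_i^*g(z_i)\mid Y_i]-Pg$. This is a function of $Y_i$, so
\begin{equation}\label{eq:rho}
    \E|\rho_i(g)|=\int\operatorname{sign}(\rho_i(g))\,g\,(w\phi-\phi')\,d(Q+Q')\le2M\delta_0.
\end{equation}

\textbf{Part 2. Concentration.} By \eqref{eq:rho} and Markov's inequality, with probability at least $1-4N\delta_0$,
\begin{equation}\label{eq:rhosum}
    \sum_i|\rho_i(f)|\le R\qquad\text{and}\qquad\sum_i|\rho_i(f^2)|\le R^2.
\end{equation}
The variables $X_i=w_i^*f(z_i)-Pf-\rho_i(f)$ are martingale differences for the filtration generated by $(\tau,z_1,\dots,z_i)$. Since $w_i^*\le2$, they are bounded by $4R$, and
\[
    \E[X_i^2\mid Y_i]\le2\,\E[w_i^*f(z_i)^2\mid Y_i]\le2+2|\rho_i(f^2)|.
\]
Under \eqref{eq:rhosum}, the conditional variances therefore sum to at most $W=2(N+R^2)$. By Lemma~\ref{lem:freedman}, outside a further event of probability $2e^{-\Lambda}$,
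\[
    \Big|\sum_i\big(w_i^*f(z_i)-Pf\big)\Big|\le2\sqrt{N\Lambda}+2R\sqrt\Lambda+\tfrac83R\Lambda+R\le2\sqrt{N\Lambda}+6R\Lambda.\qedhere
\]
\end{proof}

\begin{lemma}[Only Alarms Are Charged]\label{lem:alarm}
For $x\in\R$ and $y\in\{0,1\}$, let $\pi_x(y)=e^{xy}/(1+e^x)$. If $\lambda\ge1$ and $\lambda|h|\le1/8$, then
\[
    \E_{y\sim\pi_x}\exp\Big(\lambda\ln\frac{\pi_x(y)}{\pi_{x-h}(y)}-4\lambda^2h^2\,y\Big)\le1.
\]
\end{lemma}

\begin{proof}
Let $\psi(x)=\ln(1+e^x)$ and $r=4\lambda^2h^2$. The logarithm of the expectation equals
\[
    \big[\psi(x+\lambda h-r)-\psi(x)\big]+\lambda\big[\psi(x-h)-\psi(x)\big].
\]
For $|v|\le1$, we have $\psi(x+v)-\psi(x)=\ln\big(1+\pi_x(1)(e^v-1)\big)\le\pi_x(1)(v+v^2)$. Moreover, $|\lambda h-r|\le\frac32\lambda|h|\le1$. The logarithm is thus at most
\[
    \pi_x(1)\big[-r+(\lambda h-r)^2+\lambda h^2\big]\le\pi_x(1)\,\lambda^2h^2\big(-4+\tfrac94+1\big)\le0.\qedhere
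\]
\end{proof}

\section{Privacy Analysis - Proof of Theorem~\ref{thm:privacy}}\label{sec:proof_privacy}

Fix datasets $\D$ and $\D'$ that differ at one index of $B_j$, where they hold $z$ and $z'$, respectively. The queries, the test functions $f$, and the functions $w_0,\dots,w_J$ and $u$ on $\X$ are all determined by the preceding part of the transcript. The log-likelihood ratio $Z$ of the transcript under $\D$ and $\D'$ is therefore a sum of one term per test and one term per answer. The number of terms is bounded. We set $\lambda=4\Lambda/\eta_j$.

\textbf{Part 1. The Tests.} Only tests of level $i\in\{j-1,j\}$ read the block $B_j$, and $\eta_i\le2\eta_j$ for these levels. For such a test, let $h$ be the difference between the values of $x$ under $\D$ and $\D'$, given the same past. Since the weights are at most $2$,
\begin{equation}\label{eq:h}
    |h|\le\frac{2\Lambda}{\gamma m}\big(|f(z)|+|f(z')|\big).
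\end{equation}
Truncation ensures $|f|\le\eta_i/\gamma$. By \eqref{eq:facts}, it follows that $\lambda|h|\le32\Lambda^2/(\gamma^2m)\le1/8$, so Lemma~\ref{lem:alarm} applies.

An alarm increases $u(z)$ by $\gamma^2f(z)^2/\eta_i^2\le1$, and $f(z)=0$ as soon as $u(z)\ge50J^2$. Hence $u(z)\le51J^2$ on every transcript. Summing over the alarms of levels $j-1$ and $j$, we obtain
\[
    \sum f(z)^2\le\frac{4\eta_j^2}{\gamma^2}\cdot51J^2,
\]
and the same holds for $z'$. Together with \eqref{eq:h} and \eqref{eq:facts}, this gives
\begin{equation}\label{eq:charge}
    4\lambda^2\sum_{\text{alarms}}h^2\le\frac{64\Lambda^2}{\eta_j^2}\cdot\frac{8\Lambda^2}{\gamma^2m^2}\cdot\frac{408J^2\eta_j^2}{\gamma^2}\le\frac{64\cdot8\cdot408}{25\cdot400}\le\frac\Lambda2.
\end{equation}

\textbf{Part 2. The Answers.} These contribute only if $j=0$. Given the past, the mean of $a_t$ differs by at most $8R_t/n$ between the two datasets. Its term $Z_t$ in the log-likelihood ratio thus satisfies
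\[
    \ln\E\big[e^{\lambda Z_t}\mid\text{past}\big]\le\frac{\lambda(\lambda+1)}2\cdot\frac{64R_t^2}{n^2\sigma^2}\le\frac{64\lambda^2R_t^2}{n^2\sigma^2}.
\]
By the choice of $\sigma$, these bounds sum to $1024\Lambda/46^2\le\Lambda/2$.

\textbf{Part 3. Conclusion.} Taking conditional expectations one step at a time under $\D$, Lemma~\ref{lem:alarm} and Part~2 give
\[
    \E\exp\Big(\lambda Z-4\lambda^2\sum_{\text{alarms}}h^2\Big)\le e^{\Lambda/2}.
\]
By \eqref{eq:charge}, we get $\E e^{\lambda Z}\le e^{\Lambda}$, and so $\P(Z>\eta_j/2)\le e^{\Lambda-2\Lambda}=e^{-\Lambda}$. Splitting any event according to whether $Z\le\eta_j/2$ shows that the transcript is $(\eta_j/2,e^{-\Lambda})$-DP on $B_j$.

The blocks partition the indices, $\eta_j\le\eps$ and $e^{-\Lambda}\le\delta$, so Mechanism~\ref{alg:CAL} is $(\eps,\delta)$-DP. The queries of Mechanism~\ref{alg:CGP} respect their bounds because they are clipped, and its output is a function of the transcript. \qed

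\section{Accuracy Analysis - Proof of Theorem~\ref{thm:accuracy}}\label{sec:proof_accuracy}

For a query $q$, define the \emph{shells} $q^{(0)}=q-q^{[0]}$ and $q^{(j)}=q^{[j-1]}-q^{[j]}$ for $1\le j\le J$. Since $|q|>\eta_j/\gamma$ wherever $q^{(j)}\ne0$, we have
\begin{equation}\label{eq:shell}
    |q^{(j)}|\le\gamma q^2/\eta_j.
\end{equation}

\textbf{Part 1. The Good Event.} Theorem~\ref{thm:privacy} holds unconditionally, so we may apply Lemma~\ref{lem:reweight} to the complete transcript and to each block. This yields ideal weights $w_i^*\in[e^{-\eta_j/2},e^{\eta_j/2}]\subset I_j$ for $i\in B_j$.

Let $g$ be determined by the transcript, with $|g|\le1/\gamma$ and $Pg^2\le1$. With probability at least $1-6ne^{-\Lambda}$, the lemma and \eqref{eq:facts} give
\begin{equation}\label{eq:ideal}
    |A_j^*(g)-Pg|\le2\sqrt{\frac\Lambda m}+\frac{6\Lambda}{\gamma m}\le\frac\gamma2.
\end{equation}
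We let $\mathcal E$ be the event on which
\begin{itemize}
    \item[(a)] inequality \eqref{eq:ideal} holds for the function $f$ of every test, on both blocks read by that test;
    \item[(b)] inequality \eqref{eq:ideal} holds on $B_j$ for $q_t^{(j)}$ and for $\gamma q_t^2$, for all $t$ and $j$; and
    \item[(c)] every test that raises an alarm has $D>4\gamma$, and every other test has $D<6\gamma$.
\end{itemize}
The functions in (a) and (b) are bounded in absolute value by $|q_t|$, so they meet the conditions on $g$. There are at most $2J^2(n+k)\le4n^2k$ tests. We list them in order and pad the list with zero functions, so that (a) and (b) consist of at most $10n^2k$ instances of \eqref{eq:ideal}. Given the past, each test violates (c) with probability at most $e^{-\Lambda}$. Hence
\[
    \P(\mathcal E^c)\le64n^3k\,e^{-\Lambda}\le\beta.
\]

The rest of the proof is deterministic and takes place on $\mathcal E$. By (b), we have $A_j^*(q_t^2)\le3/2$. As $w_i^*\ge e^{-1/2}$, it follows that
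\begin{equation}\label{eq:second}
    \hat P_jq_t^2\le3\qquad\text{for all $t$ and $j$}.
\end{equation}

\textbf{Part 2. Every Alarm Makes Progress.} Give each index $i\in B_j$ the \emph{mass} $1/|B_j|$, so that the total mass is $J+1$. Consider the potential
\[
    \Phi=\sum_{j=0}^J\frac1{|B_j|}\sum_{i\in B_j}\Phi_i,\qquad\text{where }\ \Phi_i=\frac{(w_j(z_i)-w_i^*)^2}{\eta_j^2}\in[0,4]\ \text{ for }i\in B_j.
\]
Initially, $\Phi\le J+1$. Take an alarm of level $j$ with function $f$, and put $D^*=A_j^*(f)-A_{j+1}^*(f)$. By (a) and (c), we have $|D^*|\le\gamma$ and $D>4\gamma$.

The projections cannot increase any $\Phi_i$, since the ideal weights lie in the intervals onto which we project. Expanding the squares and using $\eta_{j+1}=\eta_j/2$, the change in $\Phi$ is at most
\begin{equation}\label{eq:progress}
    \frac1{\eta_j^2}\Big[-2\gamma(D-D^*)+\gamma^2\Big(\hat P_jf^2+\frac14\hat P_{j+1}f^2\Big)\Big]\le\frac{-6\gamma^2+4\gamma^2}{\eta_j^2}=-\frac{2\gamma^2}{\eta_j^2},
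\end{equation}
where we used \eqref{eq:second}. The number of alarms is therefore at most $(J+1)/(2\gamma^2)<n$. In particular, every answer is released directly after a complete sweep with no alarm.

\textbf{Part 3. No Datapoint Reaches Stage $J$.} An alarm adds at most $1$ to the usage, so no stage is skipped. Let $M_s$ be the mass of the indices whose datapoints reach stage $s$ at some time. Let $\Sigma_s$ be the sum of $\gamma^2/\eta_j^2$ over the alarms of stage $s$, where $j$ denotes the level of the alarm.

An alarm of stage $s$ changes $\Phi_i$ only if $z_i$ is at stage $s$. Conversely, while $z_i$ is at stage $s$, no other alarm changes $\Phi_i$. The changes in $\Phi_i$ caused by alarms of stage $s$ are thus consecutive, and telescope to at least $-4$. Summing over $i$ and using \eqref{eq:progress}, we obtain
\[
    2\Sigma_s\le4M_s.
\]
By \eqref{eq:second}, these alarms increase the mass-weighted sum of the usages by at most $3(J+1)\Sigma_s\le12JM_s$. On the other hand, a point that reaches stage $s+1$ has gained at least $50J-1\ge48J$ in usage from them. Hence $M_{s+1}\le M_s/4$ for $s<J$, and
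\[
    M_J\le\frac{J+1}{4^J}\le\frac{J+1}{n^2}<\frac1n.
\]
Each index has mass at least $1/n$, so $M_J=0$.

\textbf{Part 4. Summing along the Chain.} Fix a query $q$, and consider the weights and stages at the time of its answer. By (c), the last sweep shows that
\[
    \big|(A_j-A_{j+1})\big(q^{[j]}\one\{\operatorname{st}=s\}\big)\big|\le6\gamma\qquad\text{for all }j,s<J.
\]
By Part~3, these stages contain all the datapoints. Summing over $s$ gives
\begin{equation}\label{eq:agree}
    \big|(A_j-A_{j+1})(q^{[j]})\big|\le6J\gamma.
\end{equation}
Write $E_j(g)=A_j(g)-Pg$. The current and ideal weights on $B_j$ differ by at most $2\eta_j$. By \eqref{eq:shell}, \eqref{eq:second} and (b), this yields
\begin{equation}\label{eq:shellerr}
    |E_j(q^{(j)})|\le2\eta_j\hat P_j|q^{(j)}|+\frac\gamma2\le\frac{13}2\gamma.
\end{equation}
At the end of the chain, $|q^{[J]}|\le\eta_J/\gamma\le1/(n\gamma)\le\gamma$, and so $|E_J(q^{[J]})|\le3\gamma$. We now use the identity
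\[
    E_0(q)=\sum_{j=0}^JE_j(q^{(j)})+\sum_{j=0}^{J-1}(A_j-A_{j+1})(q^{[j]})+E_J(q^{[J]}).
\]
Combining it with \eqref{eq:agree} and \eqref{eq:shellerr}, we conclude that
\[
    |A_0(q)-Pq|\le\Big(\tfrac{13}2(J+1)+6J^2+3\Big)\gamma\le22J^2\gamma\le\Lambda^2\gamma=\frac{4\Lambda^4}{\sqrt n}.
\]
Since $a_t-b_t=A_0(q_t)$, the proof is complete. \qed

\section{Optimization Analysis - Proofs of Theorems~\ref{thm:main} and~\ref{thm:convex}}\label{sec:proof_opt}

\subsection{Vector Queries}

\begin{lemma}[Accuracy of Vector Queries]\label{lem:vector}
Let $k=2dT$ and suppose that $\gamma\le1$. Let $g_0,\dots,g_{T-1}\colon\X\to\R^d$ be chosen adaptively, with $\|g_t\|\le H_t\le2G/\gamma$ and $P\|g_t\|^2\le4G^2$. Then the parameters are admissible, and
\[
    \operatorname{CAL}(g_t)=Pg_t+e_t+\zeta_t.
\]
Here $\zeta_t\sim\mathcal N(0,\varsigma^2I)$ is independent of everything that precedes the query, and
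\[
    \varsigma\le\frac{66\kappa}{n\eps}\Big(\Lambda\sum_tH_t^2\Big)^{1/2}.
\]
With probability at least $1-2\beta$, we have for all $t$ that
\begin{equation}\label{eq:vecerr}
    \|e_t\|\le\frac{12\kappa G\Lambda^4}{\sqrt n}\qquad\text{and}\qquad\|\zeta_t\|\le3\varsigma\sqrt{d\Lambda}.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:kashin}, each scalar query derived from $g_t$ is bounded pointwise by $\|g_t\|/(2G)$. It is therefore at most $H_t/(2G)\le1/\gamma$, and its second moment is at most $1$. By linearity, the map $\frac{2\kappa G}{\sqrt d}K$ sends the population means of these $2d$ queries to $Pg_t$.

Since $KK^T=I$, the same map sends their Gaussian noises to $\zeta_t\sim\mathcal N(0,\varsigma^2I)$, where
\[
    \varsigma=\frac{2\kappa G}{\sqrt d}\,\sigma=\frac{46\sqrt2\,\kappa}{n\eps}\Big(\Lambda\sum_tH_t^2\Big)^{1/2}.
\]
On the event of Theorem~\ref{thm:accuracy}, it sends the remaining errors to a vector of norm at most $\frac{2\kappa G}{\sqrt d}\cdot\sqrt{2d}\cdot4\Lambda^4/\sqrt n$. Finally, by Gaussian concentration, $\|\zeta_t\|\le\varsigma(\sqrt d+\sqrt{2\Lambda})$ for all $t$, except with probability $Te^{-\Lambda}\le\beta$.
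\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Since $p\ge2$ and $\alpha\le G$, we have $H\le16G^2/\alpha$. For large $c$, condition \eqref{eq:samples} thus implies $\gamma\le1$ and $H\le2G/\gamma$. Clipping does not increase norms, so every query satisfies $P\|g_t\|^2\le4G^2$. Theorem~\ref{thm:privacy} gives privacy, and Lemma~\ref{lem:vector} applies. We work on the event \eqref{eq:vecerr}.

\textbf{Part 1. Noise Level.} At most $T2^{-\nu}$ of the indices $1\le t<T$ have $\nu(t)=\nu$. With $x_\nu=2^\nu\alpha/4$, summing two geometric series gives
\[
    \sum_tH_t^2\le H^2+\frac{T\alpha}4\sum_{\nu\ge0}\min\Big\{x_\nu,\frac{H^2}{x_\nu}\Big\}\le H^2+T\alpha H\le H^2+\frac{13L\Delta H}\alpha.
\]
In the last step, we used $T\le13L\Delta/\alpha^2$, which follows from $\alpha^2\le2L\Delta$.

\textbf{Part 2. Gradient Error.} If $H_t<H$, then $\|\theta_t-\theta_{t'}\|\le2^{\nu(t)}\alpha/(4L)=H_t/L$. By smoothness the clipping is inactive, and $Pg_t=\nabla F(\theta_t)-\nabla F(\theta_{t'})$. If $H_t=H$ and $p<\infty$, then
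\begin{equation}\label{eq:clipbias}
    \|Pg_t-\nabla F(\theta_t)\|\le\E\big[\|\nabla\ell(\theta_t;z)\|\,\one\{\|\nabla\ell(\theta_t;z)\|>H\}\big]\le\frac{G^p}{H^{p-1}},
\end{equation}
and the right-hand side equals $\alpha/16$. For $p=\infty$, this bias is zero.

Passing from $t$ to $t'$ deletes one nonzero binary digit. Hence $v_t$ is the sum of one gradient query and a telescoping sequence of difference queries, with at most $1+\log_2T\le\Lambda$ terms in all. It follows that
\[
    \|v_t-\nabla F(\theta_t)\|\le\frac\alpha{16}+\frac{12\kappa G\Lambda^5}{\sqrt n}+198\,\kappa\Lambda^2\xi\sqrt{H^2+\frac{13L\Delta H}\alpha}\le\frac\alpha4,
\]
where the last inequality holds by \eqref{eq:samples} for large $c$.

\textbf{Part 3. Descent.} If the method stops at step $t$, then $\|\nabla F(\theta_t)\|\le3\alpha/4+\alpha/4=\alpha$. Otherwise, $\langle\nabla F(\theta_t),v_t/\|v_t\|\rangle\ge\|v_t\|-\alpha/4\ge\alpha/2$, and smoothness gives
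\[
    F(\theta_{t+1})\le F(\theta_t)-\frac{\alpha^2}{8L}+\frac{\alpha^2}{32L}=F(\theta_t)-\frac{3\alpha^2}{32L}.
\]
A run of $T$ such steps would lower $F$ by at least $33\Delta/32$, which is impossible. The method therefore stops, and releases an $\alpha$-stationary point. \qed

\subsection{Proof of Corollary~\ref{cor:rates}}

Let $\alpha_0$ be the sum of the three terms in the corollary, and put
\[
    \bar\Lambda=10\ln\frac{26n^2d\,(1+L\Delta/G^2)}{\delta\beta},\qquad\alpha=M\alpha_0,\qquad M=c'\bar\Lambda^5,
\]
for a large universal constant $c'\ge1$. If $\alpha>\min\{G,\sqrt{2L\Delta}\}$, we release $\theta_c$, which is already $\alpha$-stationary.

Otherwise, $\alpha\ge G/\sqrt n$ gives $T\le13nL\Delta/G^2$, and so $\Lambda\le\bar\Lambda$. Comparing $\alpha$ with each of the three terms, and using $H\le16\,G^{p/(p-1)}\alpha^{-1/(p-1)}$, we find
\[
    \frac{G^2}{n\alpha^2}\le\frac1{M^2},\qquad\frac{\xi H}\alpha\le\frac{16}M,\qquad\xi\sqrt{\frac{L\Delta H}{\alpha^3}}\le\frac4M.
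\]
Thus \eqref{eq:samples} holds, and Theorem~\ref{thm:main} applies. The two special cases follow because $\xi\ge1/n$, and because we may release $\theta_c$ when $\xi>1$. \qed

\subsection{Proof of Theorem~\ref{thm:convex}}

Take $T=n$ and $k=2dn$. Every point of $C$ has excess risk at most $GR$, which proves the claim if $\gamma>1$ or $\xi>1$. Otherwise, set
\[
    H_t=H=G\min\{\xi^{-1/p},2/\gamma\},\qquad V=G+\frac{12\kappa G\Lambda^4}{\sqrt n}+3\varsigma\sqrt{d\Lambda}.
\]
Starting from a public $\theta_0\in C$, we compute $v_t=\operatorname{CAL}(\clip_H\nabla\ell(\theta_t;\cdot))$, and let $\theta_{t+1}$ be the projection of $\theta_t-\frac R{V\sqrt n}v_t$ onto $C$. We release the average of $\theta_0,\dots,\theta_{n-1}$. This is private by Theorem~\ref{thm:privacy}.

Let $\theta_*$ minimize $F$ over $C$. On the event \eqref{eq:vecerr}, we have $\|v_t\|\le V$. Expanding $\|\theta_{t+1}-\theta_*\|^2$ and summing then gives $\sum_t\langle v_t,\theta_t-\theta_*\rangle\le RV\sqrt n$. As $\zeta_t$ is Gaussian given the past, we also have $\sum_t\langle\zeta_t,\theta_*-\theta_t\rangle\le\varsigma R\sqrt{2n\Lambda}$, except with probability $e^{-\Lambda}\le\beta$.

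By \eqref{eq:clipbias}, the clipping bias is at most $G(\xi^{1-1/p}+\gamma/2)$. Convexity of $F$ now yields
\[
    F(\theta_{\mathrm{priv}})-F(\theta_*)\le R\left[\frac V{\sqrt n}+\varsigma\sqrt{\frac{2\Lambda}n}+\frac{12\kappa G\Lambda^4}{\sqrt n}+G\Big(\xi^{1-1/p}+\frac\gamma2\Big)\right].
\]
Finally, $\varsigma\sqrt{d\Lambda/n}\le66\kappa\Lambda H\xi\le66\kappa\Lambda G\xi^{1-1/p}$. The right-hand side is therefore $O\big(GR(\Lambda^4n^{-1/2}+\Lambda\xi^{1-1/p})\big)$. \qed

\section{Lower Bound - Proof of Theorem~\ref{thm:lower}}\label{sec:proof_lower}

Let $\X=\R^d$ and $\theta_c=0$. Let $\varphi$ be the Huber function with $\nabla\varphi(\theta)=\clip_{G/2}(L\theta)$, and define
\[
    \ell(\theta;z)=\varphi(\theta)-\langle z,\theta\rangle.
\]
Suppose that $(\E\|z\|^p)^{1/p}\le G/2$, and write $\bar z=\E z$. Then $\nabla F=\nabla\varphi-\bar z$, the point $\bar z/L$ minimizes $F$, and $F(0)-\inf F=\|\bar z\|^2/(2L)\le\Delta$. Hence Assumption~\ref{ass:problem} holds.

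\textbf{Part 1. Sampling Term.} Let $r=1/(4\sqrt n)$, and let $e$ be a unit vector. Let $P_+$ and $P_-$ be the distributions on $\{\pm Ge/2\}$ with means $\pm rGe/2$, and denote their risks by $F_+$ and $F_-$. Then
\[
    \mathrm{KL}(P_+^n\,\|\,P_-^n)\le\frac{4nr^2}{1-r^2}\le\frac4{15},
\]
so the total variation distance is at most $1/2$ by Pinsker's inequality. For every $\theta$, we have $\|\nabla F_+(\theta)\|+\|\nabla F_-(\theta)\|\ge rG$. The two expected errors thus sum to at least $rG/2$, and one of them is at least $G/(16\sqrt n)$.

\textbf{Part 2. Privacy Term.} Let $\pi=\min\{1,\xi/8\}$ and $S=\frac G2\pi^{-1/p}$. Draw $\mu$ uniformly from $[-1,1]^d$. Each sample is \emph{active} with probability $\pi$, and is zero otherwise. An active sample equals $Sx/\sqrt d$, where $x\in\{\pm1\}^d$ has independent coordinates and mean $\mu$. The moment condition holds, and $\bar z=\pi S\mu/\sqrt d$.

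Let $\hat\mu$ be the projection of $\frac{\sqrt d}{\pi S}\nabla\varphi(\theta_{\mathrm{priv}})$ onto $[-1,1]^d$. Then $\hat\mu$ is $(\eps,\delta)$-DP, and
\[
    \|\nabla F(\theta_{\mathrm{priv}})\|\ge\frac{\pi S}{\sqrt d}\,\|\hat\mu-\mu\|.
\]
It suffices to show that $\E\|\hat\mu-\mu\|>\sqrt d/6$. Suppose that this fails. Then $\E\langle\mu,\hat\mu\rangle\ge d/3-d/6=d/6$.

Define $Z_i=\langle\hat\mu,x_i-\mu\rangle$ if sample $i$ is active, and $Z_i=0$ otherwise. The derivative in $\mu_l$ of the log-likelihood of an active sample is $(x_l-\mu_l)/(1-\mu_l^2)$, and that of an inactive sample is zero. Consequently,
\[
    \sum_i\E[Z_i\mid\mu]=\sum_{l=1}^d(1-\mu_l^2)\,\frac{\partial}{\partial\mu_l}\E[\hat\mu_l\mid\mu].
\]
Averaging over $\mu$ and integrating by parts, we obtain
\begin{equation}\label{eq:finger}
    \sum_i\E Z_i=2\,\E\langle\mu,\hat\mu\rangle\ge\frac d3.
\end{equation}

Now condition on $\mu$ and on sample $i$ being active. Let $Z_i'$ be defined like $Z_i$, but with $\hat\mu$ computed after replacing $z_i$ by zero. Then $Z_i'$ has mean zero and second moment at most $d$, so its positive and negative parts have a common mean of at most $\sqrt d/2$. Both $Z_i$ and $Z_i'$ are bounded by $2d$. Integrating the privacy inequality over the tails of the positive and negative parts gives the conditional bound
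\[
    \E Z_i\le(e^\eps-e^{-\eps})\frac{\sqrt d}2+4d\delta\le1.2\,\eps\sqrt d+4d\delta.
\]
Removing the conditioning, we find
\[
    \sum_i\E Z_i\le n\pi\big(1.2\,\eps\sqrt d+4d\delta\big)\le0.15\,d+\frac d6<\frac d3,
\]
which contradicts \eqref{eq:finger}. \qed

\end{document}
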